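# Affine scaling for multiobjective linear programming: efficient limits without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Menezes and Maculan stated that their affine scaling algorithm for two linear objectives converges under boundedness, uniqueness and nondegeneracy hypotheses. We study any number of objectives, with weights selected from a polyhedron by a least-norm rule. The scaled step lengths are bounded away from zero, and each step is at most the full Dikin step or at most two thirds of the way to the boundary. Assuming only an interior starting point and the solvability of one admissible weighted problem, we prove that the algorithm stops at, or converges linearly to, a solution of such a problem. The min-max direction thus finds a weakly efficient solution whenever one exists, and a second choice of polyhedron finds an efficient solution whenever one exists. In an infinite run the dual estimates converge to a strictly complementary solution, except possibly when the limit has exactly two zero coordinates and the two-thirds bound is exceeded infinitely often. An example shows that this exception occurs.

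**Keywords:** multiobjective linear programming; affine scaling algorithm; degeneracy; efficient solution; potential function.

**Mathematics Subject Classification (MSC):** 90C29, 90C05, 90C51.

## 1 Introduction

An interior method for a multiobjective linear program can improve all objectives together until it reaches one efficient solution. Interactive methods based on affine scaling were developed by Arbel & Oren [2]. Menezes & Maculan [10] combined the step of Dikin [4] with the min-max direction, known in unconstrained optimization from Fliege & Svaiter [6]. Their Theorem 3.11 asserts convergence to an efficient solution for two objectives. It requires a bounded feasible set and two nonconstant objectives whose individual problems are nondegenerate and uniquely solvable. Its proof uses a quasi-Fejér inequality that does not hold in general (Example 4.1).

For one objective, degeneracy is well understood. Tseng & Luo [16], extending Barnes [3], proved linear convergence of the iterates. Tsuchiya [17] proved optimality of the limit for scaled steps of length 1/8, using a local Karmarkar potential. Tsuchiya & Muramatsu [18] obtained primal and dual convergence for steps of up to two thirds of the way to the boundary (see also Monteiro et al. [11]). Hall & Vanderbei [7] showed that this fraction is sharp for dual convergence.

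These results do not apply when the weights change at every iteration. Indeed, changing weights can lead to a point that is not weakly efficient, even with short steps that decrease every objective (Example 4.4).

We prove a convergence theorem for any number of objectives, with no boundedness, uniqueness or nondegeneracy hypothesis. It covers both the full step of [10] and the long steps of [18], and it gives a rate. We follow the potential function approach of [11, 17, 18], with three additions:

- The optimality gap is replaced by a quantity that does not depend on the current weights.
- The potential inequality is extended to the step of [10].
- Dual convergence is obtained by counting faces of a polyhedron, since the usual analytic center argument concerns a fixed objective.

Section 2 describes the problem and the hypotheses. Section 3 contains the algorithm and the main result, Theorem 3.8. Section 4 gives examples, and Section 5 concludes.

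## 2 The problem

Let $A\in R^{m\times n}$, $b\in R^m$ and $C\in R^{p\times n}$, with $m\ge0$ and $p\ge1$. We consider

$$(P)\qquad \text{minimize } Cx\quad\text{subject to}\quad x\in X=\{x\in R^n;\ Ax=b,\ x\ge0\}.$$

A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\le Cx$ and $Cx'\ne Cx$. It is *weakly efficient* if no $x'\in X$ satisfies $Cx'<Cx$. Norms are Euclidean, $e$ is a vector of ones, and $(P_\lambda)$ is the problem of minimizing $\lambda^TCx$ over $X$. Put

$$\Lambda_1=\{\lambda\in R^p;\ \lambda\ge0,\ e^T\lambda=1\},\qquad \Lambda_2=\{\lambda\in R^p;\ \lambda\ge e\}.$$

**Proposition 2.1** *A point of $X$ is weakly efficient if and only if it solves $(P_\lambda)$ for some $\lambda\in\Lambda_1$. It is efficient if and only if it solves $(P_\lambda)$ for some $\lambda>0$, or equivalently for some $\lambda\in\Lambda_2$.*

**Proof** See Isermann [8] and Ehrgott [5]. ∎

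Fix any nonempty polyhedron $\Lambda\subset R^p$. We call a point *$\Lambda$-optimal* if it solves $(P_\lambda)$ for some $\lambda\in\Lambda$. Our hypotheses are:

(A1) a point $x^0\in X$ with $x^0>0$ is given;

(A2) a $\Lambda$-optimal point exists.

Two sets will be used throughout:

$$S=\{C^T\lambda-A^Ty;\ \lambda\in\Lambda,\ y\in R^m\},$$

$$D=\{d;\ s^Td\ge1\text{ for all }s\in S\}=\{d;\ Ad=0,\ \lambda^TCd\ge1\text{ for all }\lambda\in\Lambda\}.$$

The set $S$ is a linear image of a polyhedron, so it is a finitely generated polyhedron. Hence $D$ is a polyhedron too. By weak duality,

$$x\in X,\quad s\in S,\quad s\ge0,\quad s^Tx=0\quad\Longrightarrow\quad x\text{ is }\Lambda\text{-optimal}.\tag{1}$$

## 3 The algorithm and its convergence

For an iterate $x^k>0$, let $X_k=\operatorname{diag}(x^k)$, and let $P_k$ be the orthogonal projector onto the null space of $AX_k$.

**Procedure 3.1** *Least-norm weights.* Find $\lambda^k\in\Lambda$ minimizing $\|P_kX_kC^T\lambda\|$. Set $v^k=P_kX_kC^T\lambda^k$ and $s^k=X_k^{-1}v^k$.

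Equivalently, the *dual estimate* $s^k$ is the unique minimizer of $\|X_ks\|$ over $S$. Thus $v^k=0$ if and only if $0\in S$, and in that case every feasible point is $\Lambda$-optimal by (1).

For $\Lambda_1$ the procedure gives the min-max direction. For $\Lambda_2$ it gives, in the scaled space, the projection of the summed gradient onto the cone of vectors that have nonnegative inner product with every gradient. That projection is used in unconstrained machine learning; see Lopez-Paz & Ranzato [9] and Quinton & Rey [12].

**Algorithm 3.2** *Multiobjective affine scaling.*

Data: $x^0$ as in (A1) and $\alpha>0$. For $k=0,1,\dots$:

1. Apply Procedure 3.1. If $v^k=0$, stop.
2. Set $w^k=\alpha_kv^k/\|v^k\|$, where the step length satisfies
$$\alpha_k\ge\alpha,\qquad\text{and either}\quad\alpha_k\le1\quad\text{or}\quad\max_jw^k_j\le2/3.\tag{2}$$
3. Set $x^{k+1}=x^k-X_kw^k$. If $x^{k+1}$ has a zero coordinate, stop.

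All iterates are feasible. For $p=2$, $\Lambda=\Lambda_1$ and $\alpha_k=1$, this is the iteration of [10]. The long step defined by $\max_jw_j^k=\beta$, with fixed $\beta\in(0,2/3]$, satisfies (2) with $\alpha=\beta$.

If the algorithm stops in step 3, then $w^k_j=1$ for some $j$. By (2), $w^k$ is then the $j$th coordinate vector. So $s^k\ge0$ and $(s^k)^Tx^{k+1}=0$, and $x^{k+1}$ is $\Lambda$-optimal by (1). From now until Theorem 3.8 we assume that the algorithm does not stop.

The next proposition is a polyhedral form of the bound on weighted least squares solutions due to Dikin (see [19]), Stewart [14] and Todd [15].

**Proposition 3.3** *Let $Q\subset R^n$ be a nonempty polyhedron. The minimizers of $\|Hz\|$ over $z\in Q$, as $H$ ranges over all positive diagonal matrices, form a bounded set.*

**Proof** Let $z$ be a minimizer, and let $O$ be a closed orthant containing it. The polyhedron $Q\cap O$ contains no line. Hence $z=z'+z''$, where $z'$ is a convex combination of vertices of $Q\cap O$ and $z''$ is a recession direction, so that $z''\in O$. Then $|z_j|=|z'_j|+|z''_j|$ for all $j$, and minimality forces $z''=0$. There are finitely many orthants and vertices. ∎

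Define $d^k=X_kv^k/\|v^k\|^2$ and $\gamma_k=\alpha_k\|v^k\|$, so that $x^{k+1}=x^k-\gamma_kd^k$.

**Proposition 3.4** *We have $d^k\in D$, and there is a constant $M$ with $\|d^k\|\le M$ and $\|s^k\|\le M$ for all $k$.*

**Proof** Since $v^k$ is the least-norm point of $X_kS$, we have $(v^k)^TX_ks\ge\|v^k\|^2$ for all $s\in S$. This says that $d^k\in D$. Every $d\in D$ satisfies $1\le(s^k)^Td\le\|v^k\|\,\|X_k^{-1}d\|$, whereas $\|X_k^{-1}d^k\|=1/\|v^k\|$. So $d^k$ minimizes $\|X_k^{-1}d\|$ over $D$. Apply Proposition 3.3 to $D$ and to $S$. ∎

In particular,

$$\lambda^TCx^{k+1}\le\lambda^TCx^k-\gamma_k\qquad\text{for every }\lambda\in\Lambda.\tag{3}$$

Under (A2), the long step is always defined. Indeed, if $v^k\le0$, then $-d^k$ is a feasible ray along which every $(P_\lambda)$ with $\lambda\in\Lambda$ is unbounded.

We now prepare the inequality that controls the potential. Call $w\in R^q$ *regular* if $\max_jw_j<1$ and $0<\|w\|^2<e^Tw$. For such $w$ put

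$$\theta(w)=\frac{\|w\|^2}{e^Tw},\qquad F(w)=q\log(1-\theta(w))-\sum_{j=1}^q\log(1-w_j).$$

Note that $\|w\|/\sqrt q\le\theta(w)<1$. Let $W$ be the set of regular $w$ that satisfy at least one of the following: $q=1$; $\max_jw_j\le2/3$; $q\ge3$ and $\|w\|\le1$.

**Lemma 3.5**

(a) *If $w\in W$, then $F(w)\le0$, with equality only if $w=\theta(w)e$.*

(b) *If $w^k\in W$, $\inf_k\|w^k\|>0$ and $F(w^k)\to0$, then $w^k-\theta(w^k)e\to0$.*

(c) *If $q=2$, $w$ is regular and $\min_jw_j\le0$, then $F(w)\le-\theta(w)$.*

**Proof** For $q=1$ we have $w=\theta(w)$ and $F=0$, so assume $q\ge2$. Write $\theta=\theta(w)$ and $\bar w=\max_jw_j$.

(a) If $\theta\ge\bar w$, each term of $F(w)=\sum_j\log\frac{1-\theta}{1-w_j}$ is nonpositive, and the claim follows. So assume $\theta<\bar w$. Then $w$ is not a multiple of $e$, and we must show that $F(w)<0$.

*The case $\bar w\le2/3$.* This is the argument of [11, 18]. Put $\xi_j=(w_j-\theta)/(1-\theta)$ and $\bar\xi=\max_j\xi_j\in(0,1)$. The identity $\sum_jw_j(w_j-\theta)=0$ gives $e^T\xi=-(1-\theta)\|\xi\|^2/\theta$. For $t\le\bar\xi$ we have $-\log(1-t)\le t+t^2/(2(1-\bar\xi))$. Therefore

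$$F(w)=-\sum_j\log(1-\xi_j)\le(1-\theta)\|\xi\|^2\left(\frac1{2(1-\bar w)}-\frac1\theta\right)<0,$$

because $\theta<2/3\le2(1-\bar w)$.

*The case $q\ge3$, $\|w\|=1$.* We reduce to vectors with two distinct entries, a device familiar from the worst-case analysis of Karmarkar's step [1]. Let $r=q-1$ and $\sigma=e^Tw\in(1,\sqrt q)$. Define

$$\mu=\frac{\sigma+\sqrt{r(q-\sigma^2)}}q,\qquad\nu=\frac{\sigma-\sqrt{(q-\sigma^2)/r}}q.$$

Then $\mu+r\nu=\sigma$, $\mu^2+r\nu^2=1$ and $0<\nu<\mu<1$. By Cauchy–Schwarz, $(\sigma-w_j)^2\le r(1-w_j^2)$. The larger root of the corresponding quadratic equation is $\mu$, so $w_j\le\mu$ for all $j$.

Let $T$ be the quadratic polynomial that matches $f(t)=\log(1-t)$ at $\mu$, and matches $f$ and $f'$ at $\nu$. For $t\le\mu$, the interpolation error is $f'''(t')(t-\mu)(t-\nu)^2/6$ for some $t'<1$. It is nonnegative because $f'''<0$. The vectors $w$ and $(\mu,\nu,\dots,\nu)$ have the same sum and the same norm, so

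$$\sum_jf(w_j)\ge\sum_jT(w_j)=f(\mu)+rf(\nu).$$

Consequently

$$F(w)\le g(\sigma):=q\log(1-1/\sigma)-\log(1-\mu)-r\log(1-\nu).$$

The function $g$ is continuous on $(1,\sqrt q]$ and $g(\sqrt q)=0$. It therefore suffices to prove that $g'>0$ on $(1,\sqrt q)$. From $\mu'=-\nu/(\mu-\nu)$ and $r\nu'=\mu/(\mu-\nu)$ we obtain

$$g'(\sigma)=\frac q{\sigma(\sigma-1)}-\frac{\delta}{(1-\mu)(1-\nu)},\qquad\delta=\mu+\nu-1.$$

This is positive if $\delta\le0$. Otherwise let $\eta=\delta/\nu\in(0,1)$. We have

$$2(1-\mu)(1-\nu)=\delta^2+(r-1)\nu^2,\qquad\sigma-1=\delta+(r-1)\nu.$$

So $g'(\sigma)>0$ is equivalent to

$$q(\eta^2+r-1)>2\sigma\eta(\eta+r-1).\tag{4}$$

For $q\ge4$, (4) follows from $q\ge2\sqrt q>2\sigma$ and $\eta<1$. For $q=3$, we have $1-\mu=2\nu^2/(1+\mu)>\nu^2$. This gives $\eta<1-\nu$, and hence $\sigma=1+\nu(1+\eta)<2-\eta^2$. Since $(1+\eta)(2-\eta^2)=3-(1-\eta)^2-\eta^3<3$, we get

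$$2\sigma\eta(\eta+1)<6\eta\le3(\eta^2+1),$$

which is (4).

*The case $q\ge3$, $\|w\|=t<1$.* Write $w=tu$ with $\|u\|=1$. The assumption $\theta<\bar w$ gives $1/e^Tu<\max_ju_j\le1$. Thus $e^Tu>1$, $u$ is regular, and $F(u)<0$ by the previous case. Concavity of the geometric mean yields

$$\prod_j(1-tu_j)^{1/q}\ge1-t+t\prod_j(1-u_j)^{1/q}>1-t\,\theta(u)=1-\theta(w).$$

That is, $F(w)<0$.

(b) The sequence is bounded. Consider any subsequence converging to a point $\hat w$. Then $e^T\hat w\ge\|\hat w\|^2>0$.

If $\max_j\hat w_j<1$, then $\theta(w^k)$ cannot tend to 1 along the subsequence, since that would give $F(w^k)\to-\infty$. Hence $\hat w\in W$ and $F(\hat w)=0$, so $\hat w=\theta(\hat w)e$ by (a).

Suppose instead that, say, $\hat w_1=1$. Far along the subsequence we then have $q\ge3$ and $\|w^k\|\le1$. With $\varepsilon=1-w_1^k\to0$, this gives $|w_j^k|\le\sqrt{2\varepsilon}$ for $j\ge2$. Therefore

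$$1-\theta(w^k)=\frac{\sum_jw_j^k(1-w_j^k)}{e^Tw^k}=O(\sqrt\varepsilon).$$

It follows that $F(w^k)\le(q/2-1)\log\varepsilon+O(1)\to-\infty$, a contradiction.

(c) If $w_2\le0$, then $w_1>0$ and $\theta\ge w_1$. Thus $F(w)\le\log(1-\theta)\le-\theta$. ∎

The next two lemmas concern the case $\sum_k\gamma_k<\infty$. We define

$$\tau_k=\sum_{i\ge k}\gamma_i,\qquad\rho_k=\frac{\tau_{k+1}}{\tau_k}\in(0,1).$$

The number $\tau_k$ will play the role of the optimality gap.

**Lemma 3.6** *Suppose that $\sum_k\gamma_k<\infty$. Then $(x^k)$ converges to a point $x^*\in X$, and*

$$z^k:=\frac{x^k-x^*}{\tau_k}\in D,\qquad\|z^k\|\le M.$$

*Let $N=\{j;\ x_j^*=0\}$, let $B$ be its complement, and let $q=|N|$. Then $q\ge1$, $s_B^k\to0$ and $\limsup_k\rho_k\le1-\alpha/\sqrt q$. Moreover, $u^k=X_k^{-1}(x^k-x^*)$ satisfies*

$$(1-\rho_k)(w^k)^Tu^k\ge\|w^k\|^2.\tag{5}$$

**Proof** The series $\sum_k\gamma_kd^k$ converges absolutely by Proposition 3.4. The vector $z^k=\sum_{i\ge k}(\gamma_i/\tau_k)d^i$ is an average of points of the closed convex set $D$, each of norm at most $M$. This proves the first assertions.

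Since $s^k\in S$ and $z^k\in D$, we have $(v^k)^Tu^k=\tau_k(s^k)^Tz^k\ge\tau_k$. Multiplying by $\alpha_k/\|v^k\|=\alpha_k^2/\gamma_k$ and using $\gamma_k=(1-\rho_k)\tau_k$ gives (5).

By Cauchy–Schwarz, (5) implies $(1-\rho_k)\|u^k\|\ge\alpha$. Also $u^k_N=e$ and $u_B^k\to0$, so $\|u^k\|\to\sqrt q$. This gives $q\ge1$ and the bound on $\rho_k$. Finally, $\|X_ks^k\|\le\gamma_k/\alpha\to0$, whence $s_B^k\to0$. ∎

Write $\omega^k=w_N^k\in R^q$, and introduce the potential

$$\psi_k=q\log\tau_k-\sum_{j\in N}\log x_j^k=-\sum_{j\in N}\log z_j^k\ge-q\log M.$$

**Lemma 3.7** *Suppose that $\sum_k\gamma_k<\infty$. Then $w_B^k\to0$. For all large $k$, the vector $\omega^k$ is regular, $\|\omega^k\|\ge\alpha/2$, and*

$$\psi_{k+1}-\psi_k\le F(\omega^k)+\varepsilon_k,\qquad\text{where }\varepsilon_k\ge0\text{ and }\sum_k\varepsilon_k<\infty.\tag{6}$$

**Proof** The coordinates $x_j^k$ with $j\in B$ are bounded away from zero. We have $w^k=\gamma_kX_k^{-1}d^k$ and $u^k-w^k=X_k^{-1}(x^{k+1}-x^*)$. So there is a constant $K$ with

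$$\|w_B^k\|\le K\tau_k,\qquad\|u_B^k\|\le K\tau_k,\qquad\|u_B^k-w_B^k\|\le K\rho_k\tau_k.$$

In particular $w_B^k\to0$, and $\|\omega^k\|\ge\alpha/2$ for large $k$.

Put $\sigma_k=e^T\omega^k$. By (5), $\sigma_k\ge\alpha^2-K^2\tau_k^2$. Now rewrite (5) as $\rho_k(w^k)^Tu^k\le(w^k)^T(u^k-w^k)$, and split both sides over $N$ and $B$. This yields

$$\rho_k(\sigma_k-2K^2\tau_k^2)\le\sigma_k-\|\omega^k\|^2.$$

The left side is positive for large $k$. Also $\max_j\omega_j^k<1$, because $x^{k+1}>0$. So $\omega^k$ is regular, and

$$\rho_k\le\frac{1-\theta(\omega^k)}{1-2K^2\tau_k^2/\sigma_k}.$$

Since $x_j^{k+1}=x_j^k(1-w_j^k)$, we have the identity

$$\psi_{k+1}-\psi_k=F(\omega^k)+q\log\frac{\rho_k}{1-\theta(\omega^k)}.\tag{7}$$

Thus (6) holds with $\varepsilon_k=O(\tau_k^2)$. These terms are summable, since $\tau_k$ decays geometrically by Lemma 3.6. ∎

We can now prove the main result.

**Theorem 3.8** *Assume (A1), and let $\Lambda$ be any nonempty polyhedron. If Algorithm 3.2 stops, its last point is $\Lambda$-optimal. If it does not stop, the following statements hold.*

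(i) *If (A2) fails, then $\lambda^TCx^k\to-\infty$ for every $\lambda\in\Lambda$.*

(ii) *If (A2) holds, then $(x^k)$ converges to a $\Lambda$-optimal point $x^*$ with $q\ge1$ zero coordinates, and*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le1-\frac\alpha{\sqrt q}.$$

(iii) *Assume (A2), and suppose that $q\ne2$ or that $\max_jw_j^k\le2/3$ for all large $k$. Then $(s^k)$ converges to a point $s^*\in S$ with*

$$s^*\ge0,\qquad(s^*)^Tx^*=0,\qquad x^*+s^*>0.$$

*Moreover, $x_j^{k+1}/x_j^k=1-\alpha_k/\sqrt q+o(1)$ whenever $x_j^*=0$.*

**Proof** Finite termination was treated above. If $\sum_k\gamma_k=\infty$, then (3) shows that $\lambda^TCx^k\to-\infty$ for all $\lambda\in\Lambda$, so (A2) fails. Suppose from now on that $\sum_k\gamma_k<\infty$. Lemma 3.6 gives the limit $x^*$ and the rate. To prove (i) and (ii), it remains to show that $x^*$ is $\Lambda$-optimal, since this also implies (A2).

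Write $\theta_k=\theta(\omega^k)$. For large $k$ we have $\theta_k\ge\alpha/(2\sqrt q)$.

*Step 1: the potential.* Suppose that the condition on $q$ or on the steps in (iii) holds. By (2) and Lemma 3.7, $\omega^k\in W$ for large $k$, so $F(\omega^k)\le0$. As $(\psi_k)$ is bounded below, (6) implies that $(\psi_k)$ converges and that $F(\omega^k)\to0$. Lemma 3.5(b) and (7) now give

$$\omega^k-\theta_ke\to0,\qquad\frac{\rho_k}{1-\theta_k}\to1.\tag{8}$$

In particular, $\omega^k>0$ for all large $k$.

In the remaining case $q=2$. If $\min_j\omega_j^k\le0$ for all large $k$, then Lemma 3.5(c) and (6) give $\psi_k\to-\infty$, which is impossible. So in every case $\omega^k>0$ for infinitely many $k$.

*Step 2: optimality.* For these $k$ we have $s_N^k>0$. By Proposition 3.4, a subsequence of these vectors $s^k$ converges to some $\bar s\in S$. Then $\bar s_N\ge0$, and $\bar s_B=0$ by Lemma 3.6. By (1), $x^*$ is $\Lambda$-optimal. This proves (i) and (ii).

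*Step 3: asymptotics.* Assume the hypotheses of (iii). By (8) and $w_B^k\to0$, we have $\alpha_k^2=q\theta_k^2+o(1)$. Hence $w_j^k=\alpha_k/\sqrt q+o(1)$ for $j\in N$, which is the last assertion of (iii). Since $1-\rho_k=\theta_k+o(1)$, we also obtain

$$s_j^kz_j^k=\frac{w_j^k(1-\rho_k)}{\alpha_k^2}\to\frac1q\qquad(j\in N).\tag{9}$$

The vectors $z_N^k$ are bounded and $(\psi_k)$ converges. So they stay in a compact subset of the open positive orthant.

We claim that $(1-w_j^k)/(1-\theta_k)\to1$ for $j\in N$. For $q=1$ the quotient equals 1. For $q\ge2$, the relations (8) and $\omega^k\in W$ imply $\limsup_k\theta_k\le\max\{2/3,1/\sqrt3\}<1$, and the claim follows from (8). Therefore

$$\frac{z_j^{k+1}}{z_j^k}=\frac{1-w_j^k}{\rho_k}\to1,\qquad\text{and so}\qquad z_N^{k+1}-z_N^k\to0.\tag{10}$$

*Step 4: dual convergence.* Let $D_N$ be the projection of $D$ onto the coordinates in $N$. It is a polyhedron and contains every $z_N^k$. Let $\zeta>0$ be a limit point of $(z_N^k)$. By (9) and $s_B^k\to0$, the vector with entries $1/(q\zeta_j)$ on $N$ and $0$ on $B$ is a limit point of $(s^k)$. It therefore belongs to $S$. The definition of $D$ gives

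$$\sum_{j\in N}\frac{d_j}{\zeta_j}\ge q\qquad\text{for all }d\in D_N,$$

with equality at $d=\zeta$. Equality then holds throughout the face of $D_N$ whose relative interior contains $\zeta$.

If a limit point $\zeta'$ lies in the relative interior of the same face, we may apply this to both points and add:

$$\sum_{j\in N}\left(\frac{\zeta'_j}{\zeta_j}+\frac{\zeta_j}{\zeta_j'}\right)=2q.$$

This forces $\zeta'=\zeta$. Since $D_N$ has finitely many faces, $(z_N^k)$ has finitely many limit points. A bounded sequence with finitely many limit points whose successive differences tend to zero is convergent. By (10), $(z_N^k)$ thus converges to some $\zeta>0$. By (9), $s^k\to s^*$, with $s_j^*=1/(q\zeta_j)>0$ on $N$ and $s_B^*=0$. ∎

Our first corollary concerns the direction of [10].

**Corollary 3.9** *Assume (A1), take $\Lambda=\Lambda_1$, and suppose that $(P)$ has a weakly efficient solution. Then every step strictly decreases every objective, and Algorithm 3.2 stops at, or converges linearly to, a weakly efficient solution. If $p=2$ and neither objective has more than one minimizer on $X$, this solution is efficient.*

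**Proof** The first assertions follow from (3), Theorem 3.8 and Proposition 2.1. Let $p=2$, and let the solution solve $(P_\lambda)$ with $\lambda\in\Lambda_1$. If $\lambda>0$, it is efficient by Proposition 2.1. Otherwise it is the unique minimizer of one objective, and is again efficient. ∎

In particular, the conclusion of [10, Theorem 3.11] is true, and it needs none of the hypotheses (H1), (H4) and (H6) of that paper. Changing the weight set removes the uniqueness hypothesis (H5) as well, for every $p$.

**Corollary 3.10** *Assume (A1), take $\Lambda=\Lambda_2$, and suppose that $(P)$ has an efficient solution. Then no step increases any objective, every step strictly decreases their sum, and Algorithm 3.2 stops at, or converges linearly to, an efficient solution.*

**Proof** Here $D=\{d;\ Ad=0,\ Cd\ge0,\ e^TCd\ge1\}$. Apply Proposition 3.4, Theorem 3.8 and Proposition 2.1. ∎

For two objectives this rule has a closed form. Let $g_1,g_2$ be the columns of $P_kX_kC^T$. If $g_i^T(g_1+g_2)\ge0$ for both $i$, then $v^k=g_1+g_2$. Otherwise the inequality fails for exactly one $i$, and $v^k$ is the component of the other column orthogonal to $g_i$.

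Strict complementarity also allows exact termination, by the projection technique of Ye [20].

**Corollary 3.11** *In the situation of Theorem 3.8(iii), put $N_k=\{j;\ x_j^k<s_j^k\}$. Let $\hat x^k$ be the orthogonal projection of $x^k$ onto $\{x;\ Ax=b,\ x_{N_k}=0\}$. Let $\hat s^k$ be that of $s^k$ onto $\{s\in S;\ s_j=0\text{ for }j\notin N_k\}$. For all large $k$, both projections exist and are nonnegative. Thus $\hat x^k$ is exactly $\Lambda$-optimal, with certificate $\hat s^k$.*

**Proof** For large $k$ we have $N_k=N$, so the two sets contain $x^*$ and $s^*$, respectively. Projections are nonexpansive, hence $\hat x^k\to x^*$ and $\hat s^k\to s^*$. Since $x_B^*>0$ and $s_N^*>0$, both projections are eventually nonnegative, and (1) applies. ∎

## 4 Examples

The following examples are computed exactly. The last three have no equality constraints. One can be added, without changing the iterates, by introducing a variable fixed at 1.

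**Example 4.1** *The iterates need not satisfy the quasi-Fejér inequality.* Lemma 3.10 of [10] amounts to $(x^{k+1}-x^k)^T(x^k-\hat x)\le0$ for every feasible $\hat x$ that is at least as good as all iterates in both objectives.

Take the constraint $x_1+x_2+x_3=10$ and the cost vectors $c=(0,1,10)^T$ and $2c$. Both objectives have the unique nondegenerate minimizer $\hat x=(10,0,0)^T$. At $x^0=(1,6,3)^T$, the min-max rule gives $s^0=(-63,-40,167)^T/23$. So $x^1-x^0$ is a positive multiple of $(63,1440,-1503)^T$. The inner product of this vector with $x^0-\hat x$ is $3564>0$.

**Example 4.2** *The min-max direction can miss the efficient set.* Minimize $(x_1,x_2)$ over $R^2_+$, starting from $x^0=(1,2)^T$. For $\Lambda_1$ we have $D=\{d;\ d\ge e\}$, so $d^k=e$ for all $k$. By Corollary 3.9 the limit is $(0,1)^T$, which is weakly efficient but not efficient. For $\Lambda_2$, Corollary 3.10 gives the origin.

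**Example 4.3** *The exception in Theorem 3.8(iii) is necessary.* Minimize $(4x_1+3x_2,\ 3x_1+4x_2)$ over $R_+^2$, with $\Lambda_1$, $\alpha_k=1$ and $x^0=(1,12)^T$. Here $S$ is the segment joining $(4,3)^T$ and $(3,4)^T$.

If $t=x_1^k/x_2^k\le1/12$, Procedure 3.1 gives $s^k=(4,3)^T$. With $\kappa=4t/3\le1/9$, we have $w^k=(\kappa,1)^T/\sqrt{1+\kappa^2}$, and

$$\frac{x_2^{k+1}}{x_1^{k+1}}=\frac{\sqrt{1+\kappa^2}-1}{t\,(\sqrt{1+\kappa^2}-\kappa)}\le\frac{\kappa^2}{2t(1-\kappa)}\le t.$$

By symmetry, $s^k$ alternates forever between the two endpoints of $S$. The iterates converge to the origin, so $q=2$.

**Example 4.4** *Common descent cannot replace the least-norm rule.* Fix any $\alpha\in(0,1]$. For $\kappa\in(0,1)$ and small $\theta\ge0$, put

$$a=1-\kappa(1-\theta),\qquad a'=\frac{1-\theta}\kappa-1.$$

Choose $\kappa$ so close to 1 that, at $\theta=0$,

$$a'>\kappa a>0,\qquad a^2+a'^2+aa'(\kappa+1/\kappa)<\alpha^2.\tag{11}$$

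The quotient $\ell=(\alpha^2-a^2-a'^2)/\theta^2$ is continuous and tends to infinity as $\theta\downarrow0$. So we can choose $\theta>0$ such that (11) still holds and $\ell$ is a positive integer.

On $R_+^{\ell+2}$ take the cost vectors

$$c_1=(a,-a'/\kappa,\theta,\dots,\theta)^T,\qquad c_2=(-a'/\kappa,a,\theta,\dots,\theta)^T.$$

Start at $x^0=(1,\kappa,1,\dots,1)^T$, and take affine scaling steps of length $\alpha$ for $c_1$ and $c_2$ in turn. Since $\|X_0c_1\|=\alpha$, the first step gives $x^1=(1-\theta)(\kappa,1,1,\dots,1)^T$. It decreases the first objective by $\alpha^2$. It decreases the second by $\ell\theta^2-aa'(\kappa+1/\kappa)$, which is positive by (11).

By symmetry and homogeneity, every step strictly decreases both objectives, and $x^{k+2}=(1-\theta)^2x^k\to0$. The origin is not weakly efficient, because both objectives decrease along $(1,1,0,\dots,0)^T$. Thus (A2) fails for $\Lambda_1$, and Algorithm 3.2 would drive both objectives to $-\infty$. The alternating weights instead converge to the origin.

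## 5 Concluding remarks

With least-norm weights and steps satisfying (2), affine scaling from an interior point either finds a $\Lambda$-optimal point, finitely or as a linear limit, or drives every admissible weighted objective to $-\infty$. For the weights $\lambda\ge e$, it finds an efficient solution whenever one exists, and it never worsens an objective.

The rate is asymptotic, and we claim no polynomial bound on the number of iterations. Polyhedrality of $\Lambda$ is used in Proposition 3.4 and in Step 4 of the main proof. We leave open whether the theorem extends to other closed convex weight sets. A computational comparison of $\Lambda_1$ and $\Lambda_2$ also remains to be made.
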